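# A Cube-Root Law for Static Distributed Control of a Linearized Multilevel Power System with Proportional Buses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local storage controllers in a radial distribution network can approach the centralized linear quadratic regulator by exchanging aggregated signals along the lines. This paper determines how many signals static linear feedback needs. The network is lossless and is linearized at a state with equal angles and unit voltages. Bus parameters and cost weights scale with bus ratings, angles are penalized relative to a reference bus, and line susceptances are unrestricted. Suppose that there are at most $n$ buses and that the total inertia is at most $\bar\mu$ times that of the reference bus, where $32\le\bar\mu\le n$. For a relative cost gap $\varepsilon\le1$ at every initial state, the worst-case number of signals per line has the exact order $\min\{n,\bar\mu^{1/3}\varepsilon^{-1/6}\}$. The lower bound holds with three levels. If angles are instead penalized relative to the center of inertia, $O(\log(2/\varepsilon))$ signals suffice. If the damping may deviate from proportionality by a fraction $\delta$, a gap below a constant times $\delta^2$ can require a number of signals linear in $n$.

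**Keywords:** power distribution network; distributed control; performance limits.

## 1 Introduction

Future distribution networks are expected to regulate frequency and voltage with energy storage at many buses. Wu, van Schuppen and Lin [1] model such a network as a tree with several levels. Each bus applies a linear quadratic regulator (LQR) to its frequency, its voltage, and its angle relative to a reference bus. The excess cost over the centralized LQR is bounded in [1, Theorem 8.2]. That bound presupposes closed-loop stability and contains the difference of the two gains. It does not say how large the gap must be, or how much communication along the tree would remove it.

One line of research measures communication by distance. Optimal gains decay in space for spatially invariant systems [2] and for more general networks [3]. Recent work bounds both the communication range and the memory needed for near-optimal control [4]. However, the performance guarantees of [3, 4] assume uniformly bounded system matrices and subexponential growth of neighborhoods. They do not cover branching trees with lines of arbitrary strength.

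A second line of research measures communication by rank. Diagonal-plus-low-rank gains are optimal for certain coordination problems among identical agents [5]. Solutions of Riccati equations can be approximated by matrices with off-diagonal blocks of low rank [6, 7], and these ranks determine the message sizes on a tree [8]. The closest result is that of Massei and Saluzzi [7], who bound the off-diagonal singular values by Zolotarev numbers. However, these are upper bounds, and they depend on numerical ranges that grow with the line susceptances. We know of no matching upper and lower bounds on the closed-loop cost that are uniform over radial power networks.

This paper provides such bounds for the model of [1], assumed lossless and linearized at a flat synchronous state. We use the proportionality assumption of Paganini and Mallada [9], extended to the cost weights, and measure the relative cost gap at the worst initial state. Let $\mu$ be the total inertia divided by the inertia of the reference bus, and let $r$ be the number of signals per line and direction. The contributions are as follows.

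1. For $r\ge C\mu^{1/3}$, a stabilizing static law with gap $O(\mu^2/r^6)$ on every tree, for all line susceptances (Theorem 3.5).
2. For $\mu\ge4$, three-level networks on which every static linear law has gap at least $c\min\{z^2,z^{1/22}\}$, where $z=\mu/r^3$ (Theorem 5.2). This gives the exact order of the number of signals (Theorem 5.3). It also shows that no choice of the local gains in [1] achieves a gap bounded independently of the network size.
3. Three results on the role of the assumptions. The center-of-inertia cost allows an exponentially small gap (Theorem 3.5). Time-invariant linear filters can still leave a gap of at least $c\mu^2/r^7$ when $4\le\mu\le4r^3$ (Proposition 5.4). A relative damping mismatch $\delta$ can force a static gap of at least $c\delta^2$ on a network with only $32r+3$ buses (Theorem 6.2).

Section 2 states the problem, and Section 3 constructs the control law. Section 4 builds the three-level networks, and Section 5 derives the lower bounds. Section 6 treats damping mismatch, and Section 7 concludes.

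## 2 Problem formulation

Consider a tree of buses with line susceptances $b_{ij}>0$ and a reference bus $g$. A synchronous state is *flat* if all angles are equal and all voltages are one.

**Definition 2.1** *Linearized power system.* At a flat synchronous state, the deviations of the lossless system of [1] satisfy

$$
\dot\theta_i=\omega_i,\qquad
m_i\dot\omega_i=-d_i\omega_i-\sum_{j\ne i} b_{ij}(\theta_i-\theta_j)+u_{i,\omega},\qquad
\tau_i\dot v_i=-(V_{vv}v)_i+u_{i,v}.
\tag{1}
$$

The symmetric matrix $V_{vv}$ has off-diagonal entries $-b_{ij}$ and is assumed positive definite. As in [1], bus $i$ has access to $\tilde x_i=(\theta_i-\theta_g,\omega_i,v_i)$.

In all our examples, $V_{vv}$ is the susceptance Laplacian plus a positive diagonal matrix. In the notation of [1], this corresponds to $P_i=0$, $Q_i=k_i>0$ and $b_{ii}=-\sum_{j\ne i}b_{ij}$. The open-loop stability conditions of [1, Assumption 5.3] then hold.

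**Assumption 2.2** *Proportional buses.* There are ratings $\rho_i>0$, with $\rho_g=1$, such that $(m_i,d_i,\tau_i)=\rho_i(m,d,\tau)$ and the cost is

$$
J=\int_0^\infty\sum_i\Big[\rho_i\big(q_\theta(\theta_i-\theta_g)^2+q_\omega\omega_i^2+q_vv_i^2\big)+\rho_i^{-1}\big(q'_\omega u_{i,\omega}^2+q'_vu_{i,v}^2\big)\Big]\,dt .
\tag{2}
$$

The *total rating* is $\mu=\sum_i\rho_i$.

If $g$ has the largest inertia, then $\mu$ is at most the number of buses. The numbers $m,d,\tau$ and the five weights are positive and fixed. Throughout, $c$ and $C$ denote positive constants that depend only on these eight numbers and may change from line to line. After constant rescalings, we may take $m=\tau=q'_\omega=q'_v=1$.

**Definition 2.3** *Control law with $r$ signals.* In an *$r$-signal law*, each bus $i$ sends a vector in $\mathbb R^r$ to each neighbor $j$. This vector is a linear function of $\tilde x_i$ and of the vectors received from the neighbors other than $j$. The input $u_i$ is a linear function of $\tilde x_i$ and of all received vectors.

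The signals are evaluated without delay in one bottom-up pass and one top-down pass. The result is a static gain $u=F\tilde x$. The distributed law of [1] is a $0$-signal law.

Removing a line splits the buses into two *sides*. For a side $S$, let $F[S^c,S]$ be the block of $F$ that maps $(\tilde x_i)_{i\in S}$ to the inputs outside $S$. The next lemma is the realization result of [8], and we include its short proof.

**Lemma 2.4** A gain $F$ is an $r$-signal law if and only if $\operatorname{rank}F[S^c,S]\le r$ for every side $S$.

*Proof:* The block factors through the vector leaving $S$, which proves necessity. Conversely, let the vector leaving $S$ consist of the inner products of $(\tilde x_i)_{i\in S}$ with a basis of the row space of $F[S^c,S]$. If $S'\subset S$ is a side behind the sending bus, then $F[S^c,S']$ consists of rows of $F[S'^c,S']$. Hence the contribution of $S'$ can be computed from the vector leaving $S'$. The same argument applies to each input. $\square$

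**Definition 2.5** *Performance gap.* Let $J_F$ be the cost of $F$ and let $J_c^*$ be the centralized optimal cost. The gap is

$$
\Gamma(F)=\sup_{\tilde x(0)\ne0}\frac{J_F-J_c^*}{J_c^*},
$$

with $\Gamma(F)=\infty$ if $F$ is not stabilizing.

**Problem 2.6** *Number of signals.* Find the least integer $r^*(n,\bar\mu,\varepsilon)$ such that every network satisfying Assumption 2.2, with at most $n$ buses and $\mu\le\bar\mu$, has an $r^*$-signal law with gap at most $\varepsilon$.

We use the following coordinates. Let $\bar\theta=\mu^{-1}\sum_i\rho_i\theta_i$ be the center of inertia, and put $p_i=\sqrt{\rho_i}(\theta_i-\bar\theta)$. Multiply $\omega_i$ and $v_i$ by $\sqrt{\rho_i}$, divide $u_i$ by $\sqrt{\rho_i}$, and keep their names. Let $\chi_i=\sqrt{\rho_i/\mu}$ and $\Pi=I-\chi\chi^\top$. Then $p\perp\chi$, and

$$
\dot p=\Pi\omega,\qquad \dot\omega=-Lp-D\omega+u_\omega,\qquad \dot v=-Hv+u_v .
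\tag{3}
$$

Here $L$ and $H$ are the susceptance Laplacian and $V_{vv}$, with entry $(i,j)$ divided by $\sqrt{\rho_i\rho_j}$. We have $L\chi=0$, and $D=dI$ except in Section 6. Since $\sum_i\rho_i(\theta_i-\theta_g)^2=|p|^2+\mu p_g^2$,

$$
J=J_0+\int_0^\infty q_\theta\mu\,p_g^2\,dt,\qquad
J_0=\int_0^\infty\big(q_\theta|p|^2+q_\omega|\omega|^2+q_v|v|^2+|u|^2\big)\,dt .
\tag{4}
$$

We call $J_0$ the *center-of-inertia cost*.

States $x=(p,\omega,v)$ carry the norm $\|x\|^2=p^\top(I+L)p+|\omega|^2+|v|^2$, and inputs carry the Euclidean norm. Adjoints, operator norms, Frobenius norms $\|\cdot\|_{\rm F}$ and decreasingly ordered singular values $s_k$ refer to these norms.

Write (3) as $\dot x=Ax+Bu$ and the integrand of $J$ as $\langle x,Qx\rangle+|u|^2$. The map $B$ is an isometry, and

$$
\langle x,Ax\rangle=\omega^\top(p-D\omega)\qquad\text{if }v=0 .
\tag{5}
$$

The centralized gain is $F_c=-B^*P$, and a stabilizing gain $F$ has a cost operator $P_F$, where

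$$
A^*P+PA-PBB^*P+Q=0,
\tag{6}
$$

$$
(A+BF)^*P_F+P_F(A+BF)+Q+F^*F=0 .
\tag{7}
$$

Every exponentially decaying trajectory satisfies

$$
J=\langle x(0),Px(0)\rangle+\int_0^\infty|u-F_cx|^2\,dt .
\tag{8}
$$

The corresponding objects for $J_0$ are $P_0$, $F_0=-B^*P_0$ and $A_0=A+BF_0$. We put $X=P-P_0\succeq0$, so that $F_c=F_0-B^*X$.

## 3 Distributed control with few signals

We approximate $F_0$ and $X$ separately. Two lemmas first convert a gain error into a cost error, uniformly in the line susceptances.

**Lemma 3.1** *Energy estimates.*

(a) Let $K,G$ be symmetric, with $K\succeq aI$ and $aI\preceq G\preceq a^{-1}I$ for some $a>0$. Along $\ddot y+G\dot y+Ky=0$, the energy $E=y^\top Ky+|\dot y|^2$ decays exponentially, with rate and prefactor depending only on $a$.

(b) If $0\preceq D\preceq2dI$, every exponentially decaying trajectory of (3) satisfies $\int_0^\infty\|x\|^2dt\le CJ_0$.

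*Proof:* (a) For small $\epsilon>0$ depending only on $a$, the function $E+2\epsilon y^\top\dot y$ lies between $E/2$ and $2E$. Its derivative is

$$
-2\dot y^\top G\dot y+2\epsilon|\dot y|^2-2\epsilon y^\top Ky-2\epsilon y^\top G\dot y\le-\epsilon E .
$$

(b) Only $\int p^\top Lp\,dt$ needs an estimate. The derivatives of $p^\top Lp+|\omega|^2$ and $|p|^2$ are $2\omega^\top(u_\omega-D\omega)$ and $2p^\top\omega$. Integrating them gives $|\omega(0)|^2+|p(0)|^2\le CJ_0$. The claim follows by integrating

$$
\tfrac{d}{dt}(p^\top\omega)=|\Pi\omega|^2-p^\top Lp+p^\top(u_\omega-D\omega).\qquad\square
$$

**Lemma 3.2** *Effect of a gain error.* If $\|F-F_c\|\le c$, then $F$ is stabilizing and $\Gamma(F)\le C\|F-F_c\|^2$. The same statement holds for the cost $J_0$ and the gain $F_0$.

*Proof:* Consider the gains $F_c+t(F-F_c)$ for $0\le t\le1$. If one of them is stabilizing, (8) and Lemma 3.1(b) show that its cost satisfies

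$$
J-J_c^*\le C\|F-F_c\|^2J .
$$

For small $c$ this gives $J\le2J_c^*$, and hence $\int\|x\|^2dt\le C\|P\|\,\|x(0)\|^2$. Applied to eigenvectors, this inequality keeps the closed-loop spectrum at a distance from the imaginary axis that does not depend on $t$.

The set of stabilizing $t$ is therefore closed as well as open, and it contains $0$. Thus it contains $1$, and the bound follows. The proof for $J_0$ is identical. $\square$

**Lemma 3.3** *The center-of-inertia gain.* We have $\|P_0\|\le C$ and $\|e^{A_0t}\|\le Ce^{-2\alpha t}$ for a constant $\alpha>0$. For every integer $k\ge0$ there is a $k$-signal law $F^{(k)}$ with $\|F^{(k)}-F_0\|\le Ce^{-ck}$.

*Proof:* The problem with cost $J_0$ decouples along the eigenvectors of $L$ and $H$. Solving the modal Riccati equations gives

$$
u_\omega=-\kappa(L)p-f(L)\omega+(f(0)-f_\infty)\chi\chi^\top\omega,\qquad u_v=-\kappa_v(H)v,
\tag{9}
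$$

where

$$
\kappa(\lambda)=\sqrt{\lambda^2+q_\theta}-\lambda,\qquad
f(\lambda)=\sqrt{d^2+q_\omega+2\kappa(\lambda)}-d,\qquad
f_\infty=\sqrt{d^2+q_\omega}-d .
\tag{10}
$$

The function $\kappa_v$ is $\kappa$ with $q_v$ in place of $q_\theta$. For a mode with $\lambda>0$, the number $f(\lambda)$ is also the optimal cost from zero angle and unit frequency.

In closed loop, such a mode has stiffness $\sqrt{\lambda^2+q_\theta}$, which is comparable to $1+\lambda$, and damping between $c$ and $C$. The mean frequency and the voltages decay at rates at least $\sqrt{q_\omega}$ and $\sqrt{q_v}$. Lemma 3.1(a) gives the bound on $e^{A_0t}$. Since $F_0$ and the weights of $J_0$ are bounded, $\|P_0\|\le C$.

With $\xi=1/(1+\lambda)$,

$$
\kappa=\frac{q_\theta\xi}{\sqrt{(1-\xi)^2+q_\theta\xi^2}+1-\xi}.
$$

Thus $\kappa$, $\kappa_v$ and $f$ are analytic in $\xi$ on a neighborhood of $[0,1]$. By Bernstein's theorem [10, Ch. 8], polynomials of degree $j$ approximate them on $[0,1]$ with error $Ce^{-cj}$.

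Let $T=(I+L)^{-1}$, and let $I_S$ be the coordinate projection onto a side. Only one line leaves $S$, so the commutator $[T,I_S]=-T[L,I_S]T$ has rank at most two. For a polynomial $\psi$ of degree $j$, the range of $[\psi(T),I_S]$ lies in the sum of the ranges of $T^i[T,I_S]$, $0\le i<j$. Hence the off-diagonal blocks of $\psi(T)$ have rank at most $2j$. The same holds for $H$.

Finally, $p=\Pi\big(\sqrt{\rho_i}(\theta_i-\theta_g)\big)_i$ is a diagonal-plus-rank-one function of the measured angles. By Lemma 2.4, substituting the polynomials in (9) gives a $(6j+2)$-signal law. For $k<2$, take $F^{(k)}=0$. $\square$

The next proof derives singular value decay from the smoothness of an output. This principle is classical; see [11] for its use with Gramians.

**Lemma 3.4** *The contribution of the reference bus.* For every $k\ge1$, $s_{2k+1}(X)\le C\mu/k^3$.

*Proof:* For an initial state $x$, let $y(t)=\sqrt{q_\theta\mu}\,p_g(t)$ along $e^{A_0t}x$. Using $F_0$ in (4) gives $\langle x,Xx\rangle\le\int_0^\infty y^2dt$.

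By (3), $\dot y(t)=\langle a,e^{A_0t}x\rangle$ for a vector $a$ with $\|a\|^2\le q_\theta\mu$. Therefore the quadratic form $W(x)=\int_0^\infty e^{2\alpha t}\dot y^2dt$ has trace

$$
\int_0^\infty e^{2\alpha t}\|e^{A_0^*t}a\|^2dt\le C\mu .
$$

It follows that $W(x)\le C\mu\|x\|^2/k$ on a subspace of codimension at most $k$.

Define $t_i$ by $e^{-\alpha t_i}=1-i/k$ for $0\le i<k$, and impose the $k$ further conditions $y(t_i)=0$. For $i\le k-2$ we have $(t_{i+1}-t_i)e^{-\alpha t_i}\le2/(\alpha k)$. The Cauchy–Schwarz inequality gives

$$
\int_{t_i}^{t_{i+1}}y^2dt\le\frac{4}{\alpha^2k^2}\int_{t_i}^{t_{i+1}}e^{2\alpha t}\dot y^2dt .
$$

The same inequality holds on $[t_{k-1},\infty)$, because $e^{-\alpha t_{k-1}}=1/k$ and

$$
y(t)^2\le\frac{e^{-2\alpha t}}{2\alpha}\int_t^\infty e^{2\alpha s}\dot y(s)^2ds .
$$

Thus $\langle x,Xx\rangle\le C\mu\|x\|^2/k^3$ on a subspace of codimension at most $2k$. The min–max principle completes the proof. $\square$

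**Theorem 3.5** *Upper bounds on the performance gap.* Consider (1) under Assumption 2.2, on any tree and with any line susceptances.

(a) If $r\ge C\mu^{1/3}$, there is a stabilizing $r$-signal law with $\Gamma(F)\le C\mu^2/r^6$.

(b) If the cost is $J_0$ and $r\ge C$, there is a stabilizing $r$-signal law with gap at most $Ce^{-cr}$.

*Proof:* Let $k=\lfloor r/3\rfloor$, and let $X_{2k}$ be a best approximation of $X$ of rank at most $2k$. By Lemma 2.4, $F=F^{(k)}-B^*X_{2k}$ is an $r$-signal law. Lemmas 3.3 and 3.4 give

$$
\|F-F_c\|\le Ce^{-ck}+C\mu/k^3\le C\mu/r^3 .
$$

Lemma 3.2 proves (a). For (b), apply Lemma 3.2 to $F^{(r)}$. $\square$

## 4 A three-level power system with twin feeders

The lower bounds compare two motions of a pair of identical feeders. When the feeders swing against each other, the reference bus stays at rest. When they swing together, it moves, and the optimal gain is larger. A law with few signals cannot treat the two motions differently on many modes.

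**Definition 4.1** *Twin feeders.* Twin feeders are two identical subtrees $S_1,S_2$, each attached to $g$ by one line, with equal susceptances. A vector is *odd* if it vanishes outside the feeders and has opposite values at corresponding buses. Let $\mathcal X_o$ be the space of states with $v=0$ and with $p,\omega$ odd.

An *even space* $\mathcal X_e$ is a subspace of $\{v=0\}$ with $\dim\mathcal X_e\le\dim\mathcal X_o+2$. It must contain every state $(p,\omega,0)$ for which $p$ and $\omega$ vanish outside the feeders, agree at corresponding buses, and are orthogonal to $\chi$.

We write $F^e$ and $F^o$ for the restrictions of a linear map $F$ to these spaces.

**Lemma 4.2** *Comparison of the two motions.* If $\operatorname{rank}F[S_a^c,S_a]\le r$ for $a=1,2$, then for every $k\ge1$,

$$
s_{k+2r+4}(F^e)\le s_k(F^o),\qquad s_{k+2r+4}(F^o)\le s_k(F^e).
$$

*Proof:* Consider odd states whose $p$ and $\omega$, restricted to $S_1$, are orthogonal to $\chi$. These are two linear conditions. Such a state is a sum $x^1+x^2$ of states supported on $S_1$ and $S_2$. Since $p_g=0$, the measurements of $x^a$ also vanish outside $S_a$. No line joins the feeders, so $x^1\perp x^2$. Thus $x^1+x^2\mapsto x^1-x^2$ is an isometry into $\mathcal X_e$.

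At most $2r$ further conditions ensure that $Fx^a$ is supported on $S_a$ for $a=1,2$. Then $|F(x^1+x^2)|=|F(x^1-x^2)|$. Hence $F$ has the same singular values on a subspace of $\mathcal X_o$ and on a subspace of $\mathcal X_e$, both of codimension at most $2r+4$. The min–max principle gives the claim. $\square$

The next lemma is a converse of Lemma 3.2. It needs no prior bound on $F$.

**Lemma 4.3** *Gain error implied by the cost.* Let $0\preceq D\preceq2dI$, and let $\mathcal X\subset\{v=0\}$ be an $A$-invariant subspace with inclusion map $V$. Suppose that $\|V^*PV\|\le\beta_1$ and $\|P\|\le\beta_2$, where $\beta_2\ge1$. If $\Gamma=\Gamma(F)<\infty$, then

$$
\|(F-F_c)V\|_{\rm F}^2\le C\,\beta_1\beta_2\,\Gamma(1+\Gamma)\dim\mathcal X .
$$

*Proof:* Write $AV=VA_{\mathcal X}$. By (5), $\|A_{\mathcal X}+A_{\mathcal X}^*\|\le C$. Hence every self-adjoint $Y$ satisfies

$$
\big|\operatorname{tr}V^*(A^*Y+YA)V\big|=\big|\operatorname{tr}(A_{\mathcal X}+A_{\mathcal X}^*)V^*YV\big|\le C\|V^*YV\|\dim\mathcal X .
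\tag{11}
$$

Take $Y=P_F-P$, so that $0\preceq Y\preceq\Gamma P$, and put $E=F-F_c$. Subtracting (6) from (7) gives

$$
(E+B^*Y)^*(E+B^*Y)=YBB^*Y+YBB^*P+PBB^*Y-A^*Y-YA .
$$

Factoring through $Y^{1/2}$ and $P^{1/2}$ gives $\|B^*YV\|\le\Gamma\sqrt{\beta_1\beta_2}$ and $\|B^*PV\|\le\sqrt{\beta_1\beta_2}$. Taking the trace on $\mathcal X$ and using (11) proves the stated bound for $(E+B^*Y)V$. The same bound holds for $B^*YV$, and hence for $EV$. $\square$

We now build a network with prescribed modes, using the standard interlacing method for inverse vibration problems [12].

**Lemma 4.4** *A network with equally spaced frequencies.* Let $N\ge3$ be an integer, and let $w\ge1$ and $\mu\ge4$. There is a network satisfying Assumption 2.2 with the following properties.

1. It has three levels, root $g$, total rating $\mu$, and at most $2\mu+2N$ buses. Every bus has larger inertia than every bus at a lower level.
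2. It has twin feeders with $N-1$ buses each.
3. The matrix $L$ has orthonormal eigenvectors $\phi_1,\dots,\phi_N$ with eigenvalues $\nu_j^2$, where
$$
\nu_j=(10N+j)w,\qquad \phi_j(g)^2=(1-1/\mu)/N .
$$
4. The states with $v=0$ and $p,\omega\in\operatorname{span}\{\phi_j\}$ form an even space $\mathcal X_e$. On odd vectors, $L\preceq(11Nw)^2I$.

*Proof:* Put $\Lambda=(10Nw)^2$ and $Z=\operatorname{diag}(0,\nu_1^2,\dots,\nu_N^2)$. Let $a$ be the positive unit vector with $a_0^2=1/\mu$ and $a_j^2=(1-1/\mu)/N$.

No eigenvector of $Z$ is orthogonal to $a$. Therefore the eigenvalues of the compression of $Z$ to $a^\perp$ strictly interlace those of $Z$, and none of its eigenvectors is orthogonal to $Za$. Let $h_0$ be its lowest unit eigenvector, and let $U$ be the span of the others. The compression $Z_U$ has simple spectrum in $[\Lambda,1.21\Lambda]$.

Write the projection of $Za$ onto $U$ as $-th$, with $t>0$ and $|h|=1$. Let $h_1,\dots,h_{N-2}$ be orthonormal eigenvectors of the compression of $Z$ to $U\cap h^\perp$. No eigenvector of $Z_U$ is orthogonal to $h$, so $h_j^\top Zh\ne0$.

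In the basis $a,h_0,h,h_1,\dots,h_{N-2}$, the nonzero off-diagonal entries of $Z$ thus form a tree. Its lines join $a$ to $h_0$, $a$ to $h$, and $h$ to each of $h_1,\dots,h_{N-2}$. Choose the signs of the basis vectors so that these entries are negative.

By the Perron–Frobenius theorem, the null vector $\sigma$ with $a^\top\sigma=1$ is positive in this basis. Also $|\sigma|^2=\mu$. With ratings $\sigma_i^2$, susceptances $-\sigma_i\sigma_jZ_{ij}$, and $g$ placed at $a$, we obtain a network whose matrix $L$ is $Z$.

The component of $\sigma$ in $U$ is $\sigma_U=tZ_U^{-1}h$. Since $t\le|(Z-\Lambda I)a|$,

$$
|\sigma_U|^2\le\frac{t^2}{\Lambda^2}\le\frac1\mu+0.21^2<0.3,\qquad
h^\top\sigma\ge\frac{t}{1.21\Lambda}\ge\frac{|\sigma_U|}{1.21}.
$$

Hence the bus $h$ has more than half of the rating of its subtree. The bus $h_0$ has a rating $\rho\in[2.7,\mu-1]$.

Replace $h_0$ by $\lceil2\rho\rceil$ equal buses, and replace the subtree at $h$ by two equal copies. Divide the ratings and susceptances equally among the copies. The copies of $h_0$ have ratings in $[0.4,0.5]$, and those of $h$ have ratings below $0.15$. This proves properties 1 and 2.

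On vectors that agree across copies, $L$ is isometrically equivalent to $Z$, with the coordinate vector of $g$ corresponding to $a$. On odd vectors it is equivalent to $Z_U$. Since $\dim\mathcal X_e=2N$ and $\dim\mathcal X_o=2N-2$, properties 3 and 4 follow. $\square$

For these networks, put

$$
\eta=\frac{\mu}{N^3w^2},
$$

and let $Q_g$ be the operator of the quadratic form $q_\theta\mu p_g^2$.

**Lemma 4.5** *Optimal cost of the network.* For the network of Lemma 4.4, $X$ vanishes on $\mathcal X_e^\perp$, which contains $\mathcal X_o$. The trace of $Q_g$ on $\mathcal X_e$ is at least $cN\eta$. Moreover:

(a) If $w=1$, then $\|X\|\le C\eta$.

(b) If $\eta=w^2$, then $\|P\|\le Cw$.

*Proof:* The coordinate vector of $g$ lies in the span of $\chi,\phi_1,\dots,\phi_N$. Hence the control problem splits over $\mathcal X_e$ and $\mathcal X_e^\perp$, and $Q_g$ vanishes on the second space. This proves the first claim. The trace is $q_\theta\mu\sum_j\phi_j(g)^2/(1+\nu_j^2)\ge cN\eta$.

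For a trajectory in $\mathcal X_e$, put $\zeta_j=\phi_j^\top(\nu_jp+\mathrm i\omega)$. Then $|\zeta|$ is comparable to $\|x\|$, and

$$
\dot\zeta_j=-\mathrm i\nu_j\zeta_j+\mathrm i\phi_j^\top(u_\omega-d\omega),\qquad
p_g=\operatorname{Re}\sum_j\frac{\phi_j(g)}{\nu_j}\zeta_j .
$$

The functions $e^{-\mathrm i\nu_jt}$ are orthogonal on every interval $I=[t_0,t_0+2\pi/w]$, and $\mu\phi_j(g)^2/\nu_j^2\le\eta$. Variation of constants and Minkowski's inequality give

$$
\mu\int_Ip_g^2\,dt\le\frac{2\pi\eta}{w}\Big(|\zeta(t_0)|+\int_I|u_\omega-d\omega|\,dt\Big)^2 .
$$

Suppose that $|u_\omega|\le Cw\|x\|$ and $\|x(t)\|\le Ce^{-cwt}\|x(0)\|$. Summing over consecutive intervals yields

$$
\mu\int_0^\infty p_g^2\,dt\le C\frac\eta w\|x(0)\|^2 .
\tag{12}
$$

For $w=1$, the law $F_0$ meets both conditions by Lemma 3.3. This proves (a).

For any $w\ge1$, the law $u_\omega=-w\omega$ meets them by Lemma 3.1(a) in the time variable $wt$. By (12), its cost on $\mathcal X_e$ is at most $C(w+\eta/w)\|x(0)\|^2$. Since $P=P_0$ on $\mathcal X_e^\perp$, this proves (b). $\square$

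## 5 Performance limits of the closed-loop power system

We first show that the centralized gain differs from every law with few signals in many directions. We use Weyl's inequality $s_{i+j-1}(F+G)\le s_i(F)+s_j(G)$.

**Proposition 5.1** *Distance from the centralized gain.* There is a constant $C_0$ with the following property. Consider the network of Lemma 4.4 with $w=1$, $\eta\le1$ and $N\ge C_0r$, where $r\ge1$. There is an integer $j\ge cN$ such that every $r$-signal law satisfies

$$
s_j\big((F-F_c)^e\big)+s_j\big((F-F_c)^o\big)\ge c\eta .
$$

*Proof:* By Lemmas 3.3 and 4.5, $\|P_0\|\le\|P\|\le C$. Subtracting the two Riccati equations gives

$$
Q_g=XBB^*P+P_0BB^*X-A^*X-XA .
$$

By (5), on $\mathcal X_e$ we have $A+A^*=BG+G^*B^*$, where $Gx=(p-d\omega,0)$ and $\|G\|\le C$. Each term in the trace on $\mathcal X_e$ is therefore a pairing of $B^*X$ with a bounded operator. Hence

$$
cN\eta\le C\sum_ks_k\big((B^*X)^e\big).
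$$

The sum has at most $2N$ terms, each at most $C\eta$. Consequently there are constants $c_1,c_2>0$ such that $s_k((B^*X)^e)\ge c_2\eta$ for all $k\le c_1N$.

Put $j=\lfloor c_1N/10\rfloor$, and choose $C_0$ so that $j\ge r$. The law $F'=F-F^{(j)}$ uses at most $2j$ signals, and

$$
F'=-B^*X+E,\qquad E=(F-F_c)+(F_0-F^{(j)}).
$$

Since $X$ vanishes on $\mathcal X_o$, we have $F'^o=E^o$. As $6j+4\le c_1N$, Weyl's inequality and Lemma 4.2 give

$$
c_2\eta\le s_{6j+4}\big((B^*X)^e\big)\le s_{5j+4}(F'^e)+s_j(E^e)\le s_j(E^o)+s_j(E^e).
$$

Finally, $\|F_0-F^{(j)}\|\le Ce^{-cN}$, whereas $\eta\ge4/N^3$. For large $C_0$ this error is at most $c_2\eta/4$, and the claim follows. $\square$

**Theorem 5.2** *Lower bound on the performance gap.* Let $r\ge1$, $\mu\ge4$ and $z=\mu/r^3$. There is a three-level network (1) satisfying Assumption 2.2, with total rating $\mu$ and at most $4\mu+Cr$ buses, on which every $r$-signal law satisfies

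$$
\Gamma(F)\ge c\min\{z^2,z^{1/22}\}.
$$

The reference bus is the root, and the inertia decreases strictly from each level to the next.

*Proof:* We may assume that $\Gamma=\Gamma(F)$ is finite. Let $z_1$ be a large constant, which is fixed in Case 1.

**Case 1: $z\ge z_1$.** Use Lemma 4.4 with

$$
N=\lceil rz^{1/11}\rceil,\qquad w=(\mu/N^3)^{1/4}.
$$

Then $\eta=w^2$, $w^4\ge z^{8/11}/8$ and $N\le2\mu^{1/3}\le\mu$. For large $z_1$ we also have $N\ge3$ and $w\ge1$. Put $R=1+\Gamma$ and $\beta=\|P_F\|$. Lemma 4.5(b) gives $\beta\le CRw$.

On $\mathcal X_o$, both $P=P_0$ and $F_c=F_0$ are bounded by $C$. Lemma 4.3 with $\beta_1=C$ and $\beta_2=Cw$ gives $\|F^o\|_{\rm F}^2\le CNwR^2$. Therefore

$$
\sum_ks_k(F^o)\le CN\sqrt w\,R .
\tag{13}
$$

Now take the trace of (7) on $\mathcal X_e$. Using $Q\succeq Q_g$, Lemma 4.5 and (11), we obtain

$$
cNw^2\le\sum_k\big(2\beta s_k(F^e)-s_k(F^e)^2\big)+CN\beta .
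$$

Each of the first $2r+4$ terms of the sum is at most $\beta^2$. By Lemma 4.2, the remaining terms total at most $2\beta\sum_ks_k(F^o)$. With (13), this gives

$$
Nw^2\le CR^2\big(rw^2+Nw^{3/2}\big).
$$

Hence $R^2\ge c\min\{N/r,\sqrt w\}\ge cz^{1/11}$. Fix $z_1$ so large that this forces $R\ge2$. Then $\Gamma\ge R/2\ge cz^{1/22}$.

**Case 2: $z<z_1$.** Use Lemma 4.4 with $w=1$ and $N=\lceil r\max\{3,C_0,z_1^{1/3}\}\rceil$. Then $cz\le\eta\le1$ and $\|P\|\le C$. Since $s_j(E)^2\le\|E\|_{\rm F}^2/j$ for every $E$, Proposition 5.1 and Lemma 4.3 give

$$
c\eta^2\le\Gamma(1+\Gamma).
$$

As $\eta\le1$, it follows that $\Gamma\ge c\eta^2\ge cz^2$.

In both cases the network has at most $2\mu+2N\le4\mu+Cr$ buses. $\square$

**Theorem 5.3** *The cube-root law.* For $32\le\bar\mu\le n$ and $0<\varepsilon\le1$, the solution of Problem 2.6 satisfies

$$
c\min\{n,\bar\mu^{1/3}\varepsilon^{-1/6}\}\le1+r^*(n,\bar\mu,\varepsilon)\le C\min\{n,\bar\mu^{1/3}\varepsilon^{-1/6}\}.
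$$

For $\varepsilon>1$,

$$
c\,\varepsilon^{-22/3}\bar\mu^{1/3}\le1+r^*(n,\bar\mu,\varepsilon)\le C\bar\mu^{1/3}.
$$

*Proof:* The centralized gain has at most $2n$ rows, so it is a $2n$-signal law. Together with Theorem 3.5(a), this proves the upper bounds.

For the lower bounds, apply Theorem 5.2 with $r=1+r^*$ and $\mu=\bar\mu/8$. Either $r\ge cn$, which suffices, or the resulting network has at most $n$ buses. In the second case $c\min\{z^2,z^{1/22}\}\le\varepsilon$. Hence $\bar\mu/r^3\le C\max\{\varepsilon^{1/2},\varepsilon^{22}\}$, which gives both claims. $\square$

These theorems concern static laws, as does the comparison in [1]. A weaker bound survives if the buses use filters. A *dynamic $r$-signal law* is a proper real rational transfer matrix $K$ such that $K(s)$ satisfies the rank conditions of Lemma 2.4 whenever $s$ is not a pole. Its gap is defined as before, with the controller initially at rest.

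**Proposition 5.4** *Lower bound for dynamic laws.* Let $r\ge1$ and $4\le\mu\le4r^3$. There is a three-level network satisfying Assumption 2.2, with total rating $\mu$ and at most $2\mu+Cr$ buses, on which every dynamic $r$-signal law has gap at least $c\mu^2/r^7$.

*Proof:* Use Lemma 4.4 with $w=1$ and $N=\lceil C'r\rceil$, for a large constant $C'\ge C_0$. Then $\eta\le1$ and $\|P\|\le C$. We may assume that the gap satisfies $\Gamma\le1$.

Let $\Phi(s)x(0)$ and $\Psi(s)x(0)$ be the Laplace transforms of $x$ and $u-F_cx$. Choose a real $s\in[N,2N]$ that is not a pole of $K$. By (8) and the Cauchy–Schwarz inequality, $\|\Psi(s)\|\le C\sqrt{\Gamma/N}$. This is at most $1/2$ for large $C'$.

With $A_c=A+BF_c$, we have $(sI-A_c)\Phi=I+B\Psi$ and $\Psi=(K-F_c)\Phi$. Therefore

$$
K(s)-F_c=\Psi(I+B\Psi)^{-1}(sI-A_c).
$$

By Lemma 4.4, the restrictions of $sI-A_c$ to $\mathcal X_e$ and $\mathcal X_o$ have norm at most $CN$. Both restrictions of $K(s)-F_c$ thus have norm at most $C\sqrt{\Gamma N}$. Proposition 5.1, applied to the constant matrix $K(s)$, gives $\Gamma\ge c\eta^2/N\ge c\mu^2/r^7$. $\square$

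**Remark 5.5** Take $r=1$ and $\mu=n/8$ in Theorem 5.2. For large $n$, every block-diagonal gain then has gap at least $cn^{1/22}$ on a network with at most $n$ buses. This includes the law of [1] and every retuning of it based on the full model.

The lower bounds use only the ranks of the two bottom-up links from the feeders to $g$. They remain valid with unlimited top-down communication. The examples do need strong lines: their natural frequencies are of order $Nw$, which is of order $r$ in Case 2.

## 6 Performance under damping mismatch

Theorem 3.5 does not depend on the number of buses when $\mu$ is fixed. This section shows that this property fails without proportional damping.

Fix an integer $M\ge1$ and $0<\delta\le1/2$. Attach two identical feeders to $g$. Each has a hub of rating $1/2$, joined to $g$ with susceptance $w^6$, and $M$ pairs of leaves of rating $1/(4M)$. Each leaf of pair $j$ is joined to its hub with susceptance $jw^2/(4M)$. The network has $4M+3$ buses and $\mu=3$.

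Assumption 2.2 is kept except for the damping. The entries $d_i/\rho_i$ of $D$ equal $(1-\delta)d$ and $(1+\delta)d$ at the two leaves of each pair, and $d$ elsewhere.

Let $\mathcal X_e$ consist of all states with $v=0$ that are unchanged when the feeders are exchanged. This is an even space, and the control problem splits over $\mathcal X_e$, $\mathcal X_o$ and the voltages. Below, $o(1)$ refers to $w\to\infty$ with $M$ and $\delta$ fixed.

**Lemma 6.1** *Centralized gain under mismatch.* For this network,

$$
\|P\|\le C,\qquad \|F_c^e\|\le f_\infty+o(1),\qquad s_M(F_c^o)\ge f_\infty+c\delta-o(1).
$$

*Proof:* Adding $(D-dI)\omega$ to the input $u_\omega$ of (9) cancels the mismatch. Lemma 3.3 and $\mu=3$ then give $\|P\|\le C$.

*Even states.* Among the vectors that agree on both feeders, $L$ has one eigenvector with eigenvalue $jw^2$ for each $j=1,\dots,M$. It is supported on the leaves of pair $j$, with opposite signs within the pair.

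The remaining eigenvectors agree within every pair. On their span, $L/w^2$ is a fixed matrix plus $w^4$ times a positive semidefinite matrix of rank one. One eigenvalue of $L/w^2$ therefore tends to infinity. The others converge to the eigenvalues of the star obtained by merging $g$ with the hubs, and these strictly interlace $1,\dots,M$.

It follows that the square roots of all these eigenvalues of $L$ are separated by gaps tending to infinity. Moreover, every such unit eigenvector $\phi$ has equal squared entries within each pair, so $\phi^\top D\phi=d$.

Apply the stabilizing law $u_\omega=-f_\infty\omega$. On $\mathcal X_e$, the closed-loop operator is $T+G$, where

$$
T(p,\omega)=\big(\Pi\omega,-(I+L)p\big),\qquad G(p,\omega)=\big(0,\,p-(D+f_\infty I)\omega\big).
$$

The operator $T$ is skew-adjoint, its eigenvalue gaps tend to infinity, and $G$ is bounded. The cost operator $Y$ satisfies

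$$
YT-TY+G^*Y+YG+W=0,
$$

where $W$ is the bounded operator of the form $\langle x,Qx\rangle+f_\infty^2|\omega|^2$.

Write this equation in a complex orthonormal eigenbasis of $T$. Its off-diagonal entries give $Y_{ab}=o(1)(1+\|Y\|)$ for $a\ne b$. Let $\vartheta_a\in\{1/2,1\}$ be the squared norm of the frequency part of basis vector $a$. The Euclidean norm of its angle part tends to zero, so

$$
\operatorname{Re}G_{aa}=-\vartheta_a(d+f_\infty)+o(1),\qquad W_{aa}=\vartheta_a(q_\omega+f_\infty^2)+o(1).
$$

Since $q_\omega+f_\infty^2=2f_\infty(d+f_\infty)$, the diagonal entries give $\|Y-f_\infty I\|=o(1)(1+\|Y\|)$. Hence $\|Y\|=f_\infty+o(1)$. As $P\preceq Y$ on $\mathcal X_e$, the second claim follows.

*Odd states.* Consider the $M$-dimensional space of odd states with $p=0$ and with $\omega$ supported on the weakly damped leaves. Start from a unit vector $x$ in this space. The optimal trajectory is odd, and Lemma 3.1(b) gives $\int p^\top Lp\,dt\le C$.

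Since $p_g=0$, the hub angles are $O(w^{-3})$ in $L^2$. Their contribution to each leaf equation is thus $O(w^{-1})$ in $L^2$. Each leaf therefore follows an isolated oscillator whose input differs from its actual input by $o(1)$ in $L^2$. Applying (10) with damping $(1-\delta)d$ to the weakly damped leaves gives

$$
\langle x,Px\rangle\ge\sqrt{(1-\delta)^2d^2+q_\omega}-(1-\delta)d-o(1)\ge f_\infty+c\delta-o(1),
$$

uniformly in $x$. Since $x=BB^*x$, we have $|F_cx|\ge\langle x,Px\rangle$. This proves the third claim. $\square$

**Theorem 6.2** *A linear number of signals.* For every $r\ge1$ and $0<\delta\le1/2$, there is a three-level network (1) with $32r+3$ buses and $\mu=3$ on which every $r$-signal law satisfies $\Gamma(F)\ge c\delta^2$. The network satisfies Assumption 2.2, except that its damping only satisfies $|d_i/\rho_i-d|\le\delta d$.

*Proof:* Take $M=8r$, assume that $\Gamma=\Gamma(F)$ is finite, and put $E=F-F_c$. Since $4r+4\le M$, Weyl's inequality and Lemma 4.2 give

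$$
s_M(F_c^o)\le s_r(E^o)+s_{3r+4}(F^o)\le s_r(E^o)+s_r(E^e)+\|F_c^e\| .
$$

For large $w$, independent of $F$, Lemma 6.1 yields $s_r(E^o)+s_r(E^e)\ge c\delta$. Both spaces have dimension at most $35r$. Lemma 4.3 therefore gives $c\delta^2\le\Gamma(1+\Gamma)$, and the claim follows. $\square$

## 7 Conclusion

This paper determines, up to constant factors, the number of signals that static linear feedback needs on lossless radial networks with proportional buses at a flat synchronous state. With the reference-bus cost and a reference bus of largest inertia, any fixed performance factor requires on the order of $n^{1/3}$ signals per line in the worst case, and this many suffice. The center-of-inertia cost removes the dependence on size. A damping mismatch can make the requirement linear in $n$ for small gaps.

Several questions remain. The exponent $1/22$ for large gaps and the bound for dynamic laws are not claimed to be sharp, and the constants have not been evaluated. The upper bounds do not cover losses or loaded states, where angles and voltages interact. The lower bounds concern the worst initial state, and averaged costs may need fewer signals.
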